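# The Causal Explanation Formula of Equalized Odds: A One-Identity Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized odds compares the error rates of a classifier across protected groups. Zhang and Bareinboim (2018) showed that, in every structural causal model, the gap between these rates splits into direct, indirect, and spurious parts. They obtained four such decompositions by introducing an auxiliary treatment effect and proving two lemmas about it. We prove all four at once by evaluating a single counterfactual probability in two ways. The argument needs no auxiliary measure and no cited result, and it also covers effects measured on a third group. The original proof is already elementary, so the gain is one of economy rather than of technique. We also give a short proof of the accompanying identification formulas, in which one substitution in the structural equations replaces a theorem proved with twin networks.

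## 1 Introduction

Classifiers inform decisions about bail, credit, and employment, and their mistakes need not fall evenly on the people concerned. A familiar case is the recidivism score COMPAS. Among defendants who did not reoffend, African-Americans were labeled high-risk more often than Caucasians [1]. The criterion of *equalized odds* [3] measures this imbalance. For a protected attribute $X$, a true outcome $Y$, and a prediction $\hat Y$, it requires the disparity

$$ER_{x_0,x_1}(\hat y|y)=P(\hat y|x_1,y)-P(\hat y|x_0,y) \tag{1}$$

to vanish.

The value of Eq. 1 does not reveal where a disparity comes from. The classifier may read race itself, a feature affected by race, or a feature merely associated with it. Zhang and Bareinboim [16] defined a counterfactual error rate for each possibility. Their main result, the *causal explanation formula of equalized odds* [16, Thm. 2], expresses Eq. 1 through these three rates. Its general version [16, Thm. 7] lists four decompositions.

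This result builds on Pearl's decomposition of the total effect [7] and on the explanation formula for the total variation [17]. It has since been surveyed [4], and related decompositions have been developed in [10, 11, 2]. The shortest earlier proof we know is the one in [16], which has two stages. The disparity is first split into a spurious part and a total causal effect, and that effect is then split into direct and indirect parts. Recent treatments of the marginal case keep these two stages [2, Sec. 3.2].

We show that one stage suffices. Specifically, (1) we prove a single identity whose special cases are the four decompositions, with no added assumption (Thm. 1); and (2) we derive the formulas for estimating its terms from the soundness of d-separation (Thm. 2). The first result does not depend on the second.

## 2 Preliminaries and Notations

Variables are written in upper case, their values in lower case, and sets of variables in bold. A *structural causal model* (SCM) $\langle M,P(\boldsymbol u)\rangle$ [8, Ch. 7] has exogenous variables $\boldsymbol U\sim P(\boldsymbol u)$ and finitely many endogenous variables $\boldsymbol V$, each with an equation $V_i\leftarrow f_{V_i}(PA_i,U_i)$. The system is acyclic, so it has exactly one solution $\boldsymbol V(\boldsymbol u)$ for each $\boldsymbol u$.

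The letters $a,b,x,x_0,x_1$ denote values of $X$, not necessarily distinct. The submodel $M_{a,y}$ replaces the equations of $X$ and $Y$ by the constants $a$ and $y$. Its solution is $\boldsymbol V_{a,y}(\boldsymbol u)$. We shorten $P(\hat Y_{a,y}=\hat y\mid X=x,Y=y)$ to $P(\hat y_{a,y}|x,y)$. Every statement is asserted whenever the conditional probabilities in it are defined.

The prediction is an endogenous variable $\hat Y\leftarrow f(X,\boldsymbol R)$. Here $\boldsymbol R$, written $\hat{\boldsymbol{PA}}\backslash X$ in [16], collects the features other than $X$ and does not contain $Y$. The classifier may ignore $X$, and it may be randomized by exogenous noise. The nested counterfactual

$$\hat Y_{b,y,\boldsymbol R_{a,y}}=f(b,\boldsymbol R_{a,y})$$

is the prediction made when the classifier is shown the attribute $b$ together with the features generated in $M_{a,y}$.

## 3 Counterfactual Analysis Through a Common Endpoint

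Consider a thought experiment in COMPAS. Draw a non-recidivating defendant from group $x$. Give her the record she would have had as a non-recidivating member of group $a$, and report her race to the classifier as $b$. She receives the prediction $\hat y$ with probability $P(\hat y_{b,y,\boldsymbol R_{a,y}}|x,y)$.

This scenario is two changes away from each of the observed groups $a$ and $b$. From group $a$, we change the population to $x$ and then the reported race to $b$. From group $b$, we change the population to $x$ and then the record to the one generated under $a$. The measures of [16] are exactly the effects of these changes. We fix $\hat y$ and $y$ and drop them from the names of all error rates.

**Definition 1** (Counterfactual Error Rates [16, Defs. 1–3])**.** The direct, indirect, and spurious error rates are

$$ER^d_{a,b}(x)=P(\hat y_{b,y,\boldsymbol R_{a,y}}|x,y)-P(\hat y_{a,y}|x,y), \tag{2}$$

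$$ER^i_{b,a}(x)=P(\hat y_{b,y,\boldsymbol R_{a,y}}|x,y)-P(\hat y_{b,y}|x,y), \tag{3}$$

$$ER^s_{a,x}=P(\hat y_{a,y}|x,y)-P(\hat y_{a,y}|a,y). \tag{4}$$

These are Eqs. 1–3 of [16], with the pair $(x_0,x_1)$ renamed $(a,b)$, $(b,a)$, and $(a,x)$, respectively.

### 3.1 The Explanation Formula

The two routes end at the same probability. The gap between their starting points must therefore equal the difference between their total changes. All proofs appear in Appendix A.

**Theorem 1** (Causal Explanation Formula with a Reference Group)**.** *For every SCM, every classifier, and all $a,b,x,\hat y,y$,*

$$ER_{a,b}=\big(ER^s_{a,x}+ER^d_{a,b}(x)\big)-\big(ER^s_{b,x}+ER^i_{b,a}(x)\big). \tag{5}$$

*In particular, for all $x_0,x_1$,*

$$\begin{aligned}
ER_{x_0,x_1}&=ER^d_{x_0,x_1}(x_0)-ER^i_{x_1,x_0}(x_0)-ER^s_{x_1,x_0}\\
&=ER^i_{x_0,x_1}(x_0)-ER^d_{x_1,x_0}(x_0)-ER^s_{x_1,x_0}\\
&=ER^s_{x_0,x_1}+ER^d_{x_0,x_1}(x_1)-ER^i_{x_1,x_0}(x_1)\\
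&=ER^s_{x_0,x_1}+ER^i_{x_0,x_1}(x_1)-ER^d_{x_1,x_0}(x_1).
\end{aligned} \tag{6}$$

The first line of Eq. 6 is [16, Thm. 2], and the four lines together are [16, Thm. 7]. The minus signs and reversed subscripts arise because one of the two routes is traveled backwards. When $X$ takes more than two values, Eq. 5 also allows every pair of groups to be compared on one common population $x$.

**Connections with Earlier Proofs.** The table compares the two proofs of Eq. 6.

| | Proof in [16, App. A.1] | Present proof |
|---|---|---|
| Auxiliary measure | A conditional effect of treatment on the treated (its Eq. 20) | None |
| Intermediate results | Two lemmas containing four identities (its Eqs. 21–24) | One display containing two equalities |
| Final step | Combine the identities in four pairs | Substitute values for $a,b,x$ |
| Causal input | The composition axiom, cited | Its special case of consistency, proved in place |

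For any single line of Eq. 6, the terms that cancel are the same as in [16]. What we remove is the intermediate effect and the separate derivation of the variants. The one causal step that remains is unavoidable. Put $\delta_a=P(\hat y|a,y)-P(\hat y_{a,y}|a,y)$. By the definitions alone, the left side of Eq. 5 minus the right side is $\delta_b-\delta_a$. Every proof must therefore establish $\delta_a=\delta_b$, and ours observes that both are zero.

The fact that a direct effect and the reversed indirect effect share a nested term underlies Pearl's decomposition [7], and it is visible in [11, Def. 3]. Comparing two groups through a common reference is familiar from wage decompositions [6]. The step taken here is to leave the population $x$ free, which makes the two routes symmetric and merges the four formulas.

## 4 Estimating the Common Endpoint

The probability at which the routes meet also determines how the error rates are estimated. In this section the exogenous variables are mutually independent. The causal diagram $G$ has an arrow into each variable from each of its parents, and a bi-directed arrow between variables that share an exogenous argument. Any noise used by the classifier affects only $\hat Y$. Sums become integrals for continuous features.

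A path is *causal* if all its edges are arrows pointing away from its first node, and *spurious* otherwise. It is *open* given $\boldsymbol C$ if none of its non-colliders lies in $\boldsymbol C$ and each of its colliders has a descendant in $\boldsymbol C$. Otherwise it is *blocked*. Each node counts as its own descendant. We use one standard result.

**Soundness of d-separation** [8, Thms. 1.2.4 and 1.4.1]. *Let $\boldsymbol A,\boldsymbol B,\boldsymbol C$ be disjoint sets of variables in such an SCM. If $\boldsymbol C$ blocks every path between $\boldsymbol A$ and $\boldsymbol B$ in its diagram, then $\boldsymbol A\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol C$.*

Write $\boldsymbol T=\{X,Y\}$. Split $\boldsymbol R$ into non-descendants $\boldsymbol Z$ of $\boldsymbol T$ and the remaining features $\boldsymbol W$. A path from $\boldsymbol T$ is *proper* if only its first node lies in $\boldsymbol T$. Let $\boldsymbol D$ consist of the nodes outside $\boldsymbol T$ that lie on proper causal paths from $\boldsymbol T$ to $\boldsymbol W$, and let $De(\boldsymbol D)$ be their descendants in $G$.

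**Definition 2** (Explaining Set [16, Def. 4])**.** A set $\boldsymbol C$ of covariates outside $\boldsymbol T\cup\boldsymbol W\cup\{\hat Y\}$ is an *explaining set* if (1) $\boldsymbol Z\subseteq\boldsymbol C$; (2) $\boldsymbol C\cap De(\boldsymbol D)=\emptyset$; and (3) $\boldsymbol C$ blocks every spurious path from $\boldsymbol T$ to $\boldsymbol W$.

**Theorem 2** (cf. [16, Thm. 3])**.** *Let $\boldsymbol C$ be an explaining set, and put*

$$q(b,a|x)=\sum_{\boldsymbol w,\boldsymbol c}P(\hat y_{b,\boldsymbol w,\boldsymbol z})\,P(\boldsymbol w|a,y,\boldsymbol c)\,P(\boldsymbol c|x,y), \tag{7}$$

*where $P(\hat y_{b,\boldsymbol w,\boldsymbol z})$ is the probability that $f$ returns $\hat y$ on input $(b,\boldsymbol w,\boldsymbol z)$. Then $P(\hat y_{b,y,\boldsymbol R_{a,y}}|x,y)=q(b,a|x)$, and*

$$\begin{aligned}
ER^d_{x_0,x_1}(x)&=q(x_1,x_0|x)-q(x_0,x_0|x),\\
ER^i_{x_0,x_1}(x)&=q(x_0,x_1|x)-q(x_0,x_0|x),\\
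ER^s_{x_0,x_1}&=q(x_0,x_0|x_1)-q(x_0,x_0|x_0).
\end{aligned} \tag{8}$$

Eq. 7 is defined under the usual overlap condition that $P(a,y|\boldsymbol c)>0$ wherever $P(\boldsymbol c|x,y)>0$.

The last two lines of Eq. 8 correct subscripts in [16, Eqs. 6–7]. The right sides printed there hold $x_1$ fixed where the definitions require $x_0$, so they equal $-ER^i_{x_1,x_0}(x)$ and $-ER^s_{x_1,x_0}$. To see that this matters, take binary variables with $Z\to X\to W$, an isolated $Y$, and $(Z,X)$ dependent with full support. Let $w\leftarrow x$, $f=xwz$, $\boldsymbol C=\{Z\}$, and $\hat y=1$. Then $ER^i_{0,1}(x)=ER^s_{0,1}=0$. The printed expressions instead give the nonzero values $P(Z=1|x)$ and $P(Z=1|X=1)-P(Z=1|X=0)$.

**Connections with Covariate Adjustment.** The difficulty in Thm. 2 is the independence $\boldsymbol W_{a,y}\perp\!\!\!\perp\boldsymbol T\mid\boldsymbol C$. It is due to Shpitser, VanderWeele, and Robins [14, Thm. 4], and [16] cites it. Their proof takes an open path in a twin network, projects it to a route in $G$, shortens the route to a path, and analyzes several cases.

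We prove it directly (Lem. 1), by building one SCM that contains both the factual $\boldsymbol T,\boldsymbol C$ and the counterfactual $\boldsymbol W_{a,y}$. The ingredients are known. Models carrying a factual treatment alongside a counterfactual response appear in [12, 5], and our substitution is an edge intervention [13]. The resulting diagram is the proper back-door graph of [15]. The two graphical facts verified in the proof also occur in the adjustment literature [15, 9].

## 5 Conclusions

The causal explanation formula of equalized odds states that two sequences of changes, starting from different observed groups, reach the same counterfactual scenario. Writing this down once proves all four known forms and their extension to any reference group. Given an explaining set, one adjustment formula for that scenario identifies every term.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* If $X(\boldsymbol u)=a$ and $Y(\boldsymbol u)=y$, then $\boldsymbol V(\boldsymbol u)$ solves the equations of $M_{a,y}$, so $\hat Y_{a,y}(\boldsymbol u)=\hat Y(\boldsymbol u)$ by uniqueness. The last term of Eq. 4 is therefore $P(\hat y|a,y)$, for every value $a$. Hence Eqs. 2–4 give

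$$P(\hat y|a,y)+ER^s_{a,x}+ER^d_{a,b}(x)\;=\;P(\hat y_{b,y,\boldsymbol R_{a,y}}|x,y)\;=\;P(\hat y|b,y)+ER^s_{b,x}+ER^i_{b,a}(x).$$

Equating the outer expressions gives Eq. 5. Since $ER^s_{x,x}=0$ and $ER_{x_1,x_0}=-ER_{x_0,x_1}$, the lines of Eq. 6 are, in order, the cases

$$(a,b,x)=(x_0,x_1,x_0),\quad(x_1,x_0,x_0),\quad(x_0,x_1,x_1),\quad(x_1,x_0,x_1).\qquad\square$$

### A.2 Proof of Theorem 2

We begin with the independence discussed in Sec. 4.

**Lemma 1.** *If $\boldsymbol C$ is an explaining set, then $\boldsymbol W_{a,y}\perp\!\!\!\perp\boldsymbol T\mid\boldsymbol C$ for all $a,y$.*

*Proof.* Form $M'$ from $M$ by substituting the constants $a,y$ for the arguments $X,Y$ in the equations of the nodes in $\boldsymbol D$, and nowhere else. Its diagram $G'$ is $G$ without the arrows from $\boldsymbol T$ to $\boldsymbol D$. Primes denote solutions of $M'$. By the soundness of d-separation in $M'$, it suffices to check three facts.

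(i) *$\boldsymbol W'=\boldsymbol W_{a,y}$.* Let $\boldsymbol A\supseteq\boldsymbol W$ be the set of nodes having a directed path to $\boldsymbol W$ that contains no node of $\boldsymbol T$. All parents of nodes in $\boldsymbol A$ lie in $\boldsymbol A\cup\boldsymbol T$, and any node of $\boldsymbol A$ with a parent in $\boldsymbol T$ belongs to $\boldsymbol D$. So the variables $\boldsymbol A$ solve the same closed acyclic system in $M'$ as in $M_{a,y}$.

(ii) *$\boldsymbol C'=\boldsymbol C$ and $\boldsymbol T'=\boldsymbol T$.* Only variables in $De(\boldsymbol D)$ can change, and $\boldsymbol C$ avoids this set by Cond. 2. Suppose $\boldsymbol T$ meets it, and take a shortest directed path from $\boldsymbol D$ to $\boldsymbol T$. Only its first node lies in $\boldsymbol D$. Traverse it backwards, and then follow a directed path inside $\boldsymbol D$, possibly of length zero, to $\boldsymbol W$. The result is a spurious path from $\boldsymbol T$ to $\boldsymbol W$ that has no collider and lies in $De(\boldsymbol D)$. It is thus open given $\boldsymbol C$, contradicting Cond. 3.

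(iii) *$\boldsymbol C$ blocks every path from $\boldsymbol T$ to $\boldsymbol W$ in $G'$.* Suppose one is open. Starting it at its last node in $\boldsymbol T$, we may assume it is proper. It is also open in $G$, since restoring arrows only enlarges descendant sets. By Cond. 3 it is causal. Its first arrow then runs from $\boldsymbol T$ to $\boldsymbol D$, but $G'$ has no such arrow. $\square$

*Proof of Theorem 2.* Since $\boldsymbol Z$ contains no descendant of $\boldsymbol T$, we have $\hat Y_{b,y,\boldsymbol R_{a,y}}=f(b,\boldsymbol W_{a,y},\boldsymbol Z)$. Conditioning on $\boldsymbol W_{a,y}$ and on $\boldsymbol C\supseteq\boldsymbol Z$ gives

$$P(\hat y_{b,y,\boldsymbol R_{a,y}}|x,y)=\sum_{\boldsymbol w,\boldsymbol c}P(\hat y_{b,\boldsymbol w,\boldsymbol z})\,P(\boldsymbol w_{a,y}|x,y,\boldsymbol c)\,P(\boldsymbol c|x,y).$$

By Lem. 1, the middle factor equals $P(\boldsymbol w_{a,y}|a,y,\boldsymbol c)$. By the uniqueness argument of A.1, this is $P(\boldsymbol w|a,y,\boldsymbol c)$. The sum is therefore $q(b,a|x)$.

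Finally, $\hat Y_{a,y}=f(a,\boldsymbol R_{a,y})$, so the case $b=a$ gives $P(\hat y_{a,y}|x,y)=q(a,a|x)$. Substituting into Eqs. 2–4 yields Eq. 8. $\square$
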